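# Forward accurate updating and downdating of orthogonal rational functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recurrence coefficients of rational functions orthogonal for a discrete inner product solve an inverse eigenvalue problem for a Hessenberg pencil. A node can be added or removed by plane rotations. We ask whether this can be done with a forward error that is independent of the data. This is impossible if the old nodes are known only through a rounded solution. It is possible if the data and their differences are available to working precision. For at most $M$ nodes and unit roundoff $u$, a deterministic procedure adds or removes a node in $O(M^2\log^2M\log(1/u))$ amortized operations. It keeps the unitary basis and the normalized pencil within $O(M^{9/2}u)$ of the exact ones. This holds for all distinct complex nodes, all nonzero weights and every fixed sequence of poles different from the nodes. It is assumed that $M^{15}u$ is below an absolute constant and that no overflow or underflow occurs.

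## 1 Introduction

Orthogonal rational functions with prescribed poles form a natural basis for discrete least squares approximation. Their recurrence coefficients can be obtained from an inverse eigenvalue problem (IEP), solved by adding one node at a time. For polynomials this approach is due to Rutishauser and to Gragg and Harrod [8]. Van Buggenhout, Van Barel and Vandebril [17] developed it for Hessenberg pencils: a problem with $m$ nodes is updated by $2m$ plane rotations in $O(m^2)$ operations. Removing a node, called downdating, is known to be more delicate [7]. For pencils it is treated in [16] by perfect shifts.

These procedures use unitary transformations, which keep residuals small. They do not guarantee that the output is close to the true solution. In an experiment in [17, Section 5.1], two nodes at distance $10^{-6}$ cost five to six digits in the poles and spoil the orthonormality of the computed functions. The loss is attributed to the closeness of an inner product with fewer nodes. This raises the question studied here: *can the rotations be computed accurately for all data, at essentially the same cost?*

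Accuracy independent of the data is known in special cases. Laurie [14] recovers a Jacobi matrix from the weights and the differences of real nodes, and Koev [13] treats totally nonnegative matrices. Both rely on sign patterns that complex data do not have. For complex Cauchy and Vandermonde matrices, rank revealing decompositions give accurate singular values [6] and least squares solutions [4]. They treat one subspace at cubic cost, and their bounds contain the condition numbers of the factors. Perturbation bounds for the Jacobi and unitary Hessenberg IEPs appear in [11]. To our knowledge, no procedure with a forward error bound depending only on the size and the precision is known for general complex nodes, even for polynomials.

We give such a procedure for both updating and downdating, under the assumptions in the abstract. Its amortized cost is quadratic up to logarithmic factors. It uses four known tools:

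- product formulas for Lagrange functions [10];
- exchanges that increase a determinant [12, 9];
- fast summation [3] on a semi-separated pair decomposition [1, 2];
- the adjoint correction of a linear functional [15].

The new point is that these tools make the rotations insensitive, to first order, to errors in the stored solution. Errors then add up from step to step and are not amplified.

Section 2 defines the problem, expresses the rotations through function values, and shows that a rounded solution alone does not contain enough information. Section 3 constructs well conditioned Lagrange bases. Section 4 contains the procedure and the main result, Theorem 4.1.

## 2 Problem definition and reformulation

Consider distinct nodes $z_1,\dots,z_m\in\mathbb C$, weights $v_i\in\mathbb C\setminus\{0\}$, and poles $\xi_1,\xi_2,\ldots\in\mathbb C\cup\{\infty\}$ different from the nodes. Set $\xi_0=\infty$. Let $\pi_l(z)=z-\xi_l$ if $\xi_l$ is finite, and $\pi_l=1$ otherwise. We index spaces by their dimension:
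$$d_k=\pi_1\cdots\pi_{k-1},\qquad \mathcal R_k=\{p/d_k:\deg p\le k-1\},\qquad \mathcal R_0=\{0\}.$$

Define $\varphi_k(p/d_k)$ as $(-1)^{k-1}p(\xi_{k-1})$ if $\xi_{k-1}$ is finite, and as the coefficient of $z^{k-1}$ in $p$ otherwise. This functional on $\mathcal R_k$ has kernel $\mathcal R_{k-1}$, and
$$\varphi_k\Big(\frac{1}{d_k(z)}\prod_{l=1}^{k-1}(z-a_l)\Big)=\prod_{l=1}^{k-1}\pi_{k-1}(a_l).\tag{1}$$

There are unique $r_k\in\mathcal R_k$, $k=1,\dots,m$, that are orthonormal for
$$(r,s)=\sum_{i=1}^m|v_i|^2r(z_i)\overline{s(z_i)}$$
and satisfy $\kappa_k:=\varphi_k(r_k)>0$. The matrix $Q=[v_ir_k(z_i)]_{i,k}$ is unitary. Its first $k$ columns $q_1,\dots,q_k$ span a rational Krylov subspace $\mathcal K_k$ of $Z=\operatorname{diag}(z_i)$.

### 2.1 Inverse eigenvalue problem

**Problem 2.1 (Hessenberg pencil IEP [17]).** Find a unitary $Q$ and upper Hessenberg matrices $H,K$ such that $ZQK=QH$, $Qe_1=v/\|v\|$, and $H_{k+1,k}/K_{k+1,k}=\xi_k$ for $k<m$.

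The pencil can be multiplied on the right by any nonsingular upper triangular matrix, so a normalization is needed. Primes will refer to the auxiliary problem with the same nodes and with
$$v_i'=v_i\sqrt{1+|z_i|^2}\,/\pi_1(z_i),\qquad \xi'_l=\xi_{l+1}\quad(l\ge1).$$

**Lemma 2.1.** *Let $D=(I+Z^HZ)^{-1/2}$ and*
$$H=Q^HZDQ',\qquad K=Q^HDQ'.\tag{2}$$
*Then $Q,H,K$ solve Problem 2.1, $H^HH+K^HK=I$, and*
$$(H_{k+1,k},K_{k+1,k})=\frac{\kappa'_k}{\kappa_{k+1}}\cdot\begin{cases}(-\xi_k,-1),&\xi_k\ne\infty,\\(1,0),&\xi_k=\infty.\end{cases}\tag{3}$$

*Proof.* The matrix identities follow directly from (2), and $r_1=1/\|v\|$. Write $r_k'=p/d_k'$. The vectors $Dq'_k$ and $ZDq'_k$ contain the values of $p/d_{k+1}$ and $zp/d_{k+1}$, weighted by $v$. Both functions lie in $\mathcal R_{k+1}$, so $H$ and $K$ are Hessenberg. The coefficient of $r_{k+1}$ in $f\in\mathcal R_{k+1}$ is $\varphi_{k+1}(f)/\kappa_{k+1}$, which gives (3). ∎

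We call $(Q,Q',H,K)$ the *normalized solution*. The pole $\xi_m$ only fixes the phase of the last columns of $Q'$, $H$ and $K$. Reordering the nodes permutes the rows of $Q$ and $Q'$ and leaves the pencil unchanged.

### 2.2 Plane rotation formulation

Add a node $\zeta$ with weight $\nu$, and mark the enlarged solution by tildes. Put
$$t_k=\nu r_k(\zeta),\qquad s_k=\Big(1+\sum_{l\le k}|t_l|^2\Big)^{1/2},\qquad (c_k,\sigma_k)=\frac{(s_{k-1},t_k)}{s_k}.\tag{4}$$
Let $P_k$ act on coordinates $k$ and $m+1$ as $\begin{bmatrix}c_k&-\bar\sigma_k\\ \sigma_k&c_k\end{bmatrix}$. Let $\theta$ be the unimodular number with the same argument as
$$\frac{\nu}{d_{m+1}(\zeta)}\prod_{i=1}^m\frac{\zeta-z_i}{\pi_m(z_i)},\tag{5}$$
and set $\Omega=P_1\cdots P_m(I_m\oplus\theta)$. Define $\Omega'$ in the same way for the auxiliary problem.

The next lemma is an explicit form of [17, Theorem 4.1]. The formulas (4) are those of a rank one Cholesky modification [5].

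**Lemma 2.2.** *With $\tau=(1+|\zeta|^2)^{-1/2}$,*
$$\begin{aligned}\widetilde Q&=(Q\oplus1)\Omega,&\widetilde H&=\Omega^H(H\oplus\zeta\tau)\Omega',\\ \widetilde Q'&=(Q'\oplus1)\Omega',&\widetilde K&=\Omega^H(K\oplus\tau)\Omega'.\end{aligned}\tag{6}$$
*Let $(\lambda_1,\dots,\lambda_{m+1})$ be the last row of $\widetilde Q$ and $\rho_k=(\sum_{l\ge k}|\lambda_l|^2)^{1/2}$. Then*
$$\rho_k=1/s_{k-1},\qquad(c_k,\sigma_k)=(\rho_{k+1},\lambda_k)/\rho_k.\tag{7}$$

*Proof.* By induction, the last column of $P_1\cdots P_k$ is
$$w_k=(-\bar t_1,\dots,-\bar t_k,0,\dots,0,1)^\top/s_k,$$
and $\Omega e_k=c_ke_k+\sigma_kw_{k-1}$ for $k\le m$.

The weighted values of $r_k$ on the $m+1$ nodes form the vector $(Q\oplus1)x_k$, where $x_k=e_k+t_ke_{m+1}$. Both $x_1,\dots,x_k$ and $\Omega e_1,\dots,\Omega e_k$ span the orthogonal complement of $w_k$ in $\operatorname{span}\{e_1,\dots,e_k,e_{m+1}\}$. Moreover, $(\Omega e_k)^Hx_k=s_k/s_{k-1}>0$. This identifies the first $m$ columns of $\widetilde Q$.

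It remains to find the phase of the last column. The function $f=\prod_{i\le m}(z-z_i)/d_{m+1}$ vanishes at the old nodes. Its coefficient on $\tilde r_{m+1}$ is therefore
$$\bar\lambda_{m+1}\nu f(\zeta)=\varphi_{m+1}(f)/\tilde\kappa_{m+1}.$$
By (1), $\lambda_{m+1}$ has the argument of (5). This proves the formula for $\widetilde Q$, and likewise for $\widetilde Q'$. The formulas for the pencil follow from (2).

Finally, $\lambda_k=\sigma_k/s_{k-1}$, so $|\lambda_k|^2=s_{k-1}^{-2}-s_k^{-2}$ for $k\le m$. Also $|\lambda_{m+1}|=1/s_m$. Summation gives (7). ∎

### 2.3 Accuracy

We use the standard model of floating point arithmetic, without overflow or underflow. Every complex arithmetic operation, modulus and real square root has relative error at most $u$.

The data are accessed only through the nodes, weights, finite poles, and the differences $z_i-z_j$ and $z_i-\xi_l$, each with relative error at most $u$. This is automatic for floating point data. The same is assumed for an evaluation point in place of $z_i$.

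Throughout, $M\ge2$ bounds the number of nodes and
$$M^{15}u\le c_0\tag{8}$$
for a sufficiently small absolute constant $c_0$. The notation $\lesssim$ hides absolute constants, and $L=\log^2M\log(1/u)$.

**Problem 2.2 (Accurate updating and downdating).** Fix poles $\xi_1,\dots,\xi_M$. Starting without nodes, perform a sequence of *modifications*. Each one adds a node with its weight or removes any one of the nodes. Maintain the normalized solution with an error of at most $u$ times a polynomial in $M$.

The updating procedure of [17] sees the old nodes only through the old solution. No procedure of that kind solves Problem 2.2.

**Proposition 2.3.** *For every $\varepsilon>0$ there are two problems with two real nodes and all poles at infinity such that:*

1. *a single set of matrices approximates both normalized solutions with entrywise relative error at most $\varepsilon$;*
2. *after the same two updates, their pencils satisfy $\|H_1-H_2\|_2+\|K_1-K_2\|_2\ge1/2$.*

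*Proof.* Take nodes $x,1$ with weights $1,1$. Here $x=w^2$ in the first problem, $x=\sqrt w$ in the second, and $w\downarrow0$. In both cases $(Q,Q',H,K)$ tends to
$$\frac1{\sqrt2}\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad\frac1{\sqrt3}\begin{bmatrix}1&-\sqrt2\\\sqrt2&1\end{bmatrix},\quad\frac1{\sqrt{12}}\begin{bmatrix}\sqrt2&1\\\sqrt2&1\end{bmatrix},\quad\frac1{\sqrt{12}}\begin{bmatrix}2\sqrt2&-1\\0&3\end{bmatrix}.$$
Since $K_{2,1}=0$ for all $x$, the first claim holds for small $w$.

Add the node $0$ with weight $1$ and the node $-1$ with weight $w$. Then $\mathcal K_2$ tends to $\operatorname{span}\{e_1+e_3,e_2\}$. The polynomial $(z-x/2)(z-1)$ contributes the vector
$$\big(x(x-1)/2,\;0,\;x/2,\;w(2+x)\big)^\top\in\mathcal K_3.$$
Its direction tends to $e_4$ in the first problem and to $(e_3-e_1)/\sqrt2$ in the second. Both limits are orthogonal to the limit of $\mathcal K_2$. Hence $(HK^{-1})_{3,3}=q_3^HZq_3$ tends to $-1$ and $0$, respectively.

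Since $\|K^{-1}\|_2\le\sqrt2$ and $\|HK^{-1}\|_2\le1$,
$$\|H_1K_1^{-1}-H_2K_2^{-1}\|_2\le\sqrt2\,\big(\|H_1-H_2\|_2+\|K_1-K_2\|_2\big).$$
The second claim follows. ∎

The two final matrices $Z$ differ by at most $\sqrt w$. A small normwise backward error in $Z$ is therefore not sufficient either.

## 3 Lagrange bases

The missing information is supplied by a second basis for each $\mathcal K_k$, computed directly from the data. For a set $S$ of $k$ node indices, define
$$g_j=\frac{v_j}{d_k(z_j)}\prod_{l\in S\setminus\{j\}}(z_j-z_l)\quad(1\le j\le m),$$
$$\ell_i(z)=\frac{\prod_{l\in S\setminus\{i\}}(z-z_l)}{g_i\,d_k(z)}\quad(i\in S).$$
The columns of the $m\times k$ matrix $B=[v_j\ell_i(z_j)]_{j,i}$ span $\mathcal K_k$. Its rows indexed by $S$ form an identity matrix, and
$$B_{j,i}=\frac{g_j}{(z_j-z_i)\,g_i},\qquad j\notin S,\ i\in S.\tag{9}$$

Write $x[S]$ for the restriction of a vector to $S$. Let $Q_k=[q_1,\dots,q_k]$, and let $Q_S$ consist of its rows in $S$. Then
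$$Q_k=BQ_S,\qquad G:=B^HB=(Q_SQ_S^H)^{-1}\succeq I,\qquad\|Q_S^{-1}\|_2=\|B\|_2.\tag{10}$$
The map $x\mapsto x-Bx[S]$ annihilates $\mathcal K_k$ and changes each vector by an element of $\mathcal K_k$. Therefore $n=e_j-Be_j[S]$ satisfies
$$\operatorname{dist}(e_j,\mathcal K_k)\le\|n\|\le(1+\|B\|_2)\operatorname{dist}(e_j,\mathcal K_k).\tag{11}$$

**Definition 3.1.** The set $S$ is *balanced* if all $|B_{j,i}|\le16$. In that case $\|B\|_F\le16M$.

### 3.1 Fast Cauchy sums

A *block* is a pair $(I,J)$ of disjoint index sets with a center $o\in I$ such that
$$|z_i-z_o|\le\tfrac12|z_j-z_o|\qquad(i\in I,\ j\in J).$$
The following construction is that of Abam and Har-Peled [2]. It is included to verify that rounded differences suffice.

**Lemma 3.1.** *In $O(M^2\log M)$ operations, the unordered pairs of nodes can be partitioned into blocks with $\sum(|I|+|J|)=O(M\log^2M)$.*

*Proof.* Consider a set of $N$ nodes. If $N<900$, use one block for each pair.

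Otherwise let $N_0=\lfloor N/450\rfloor$. Choose the node $z_o$ for which the computed distance $R$ to its $N_0$th nearest neighbor is smallest. A disc of radius $R/3$ contains at most $N_0$ nodes. The disc $|z-z_o|\le3R$ is covered by $225$ such discs, so it contains at most $N/2$ nodes.

Let $w_i$ be the computed value of $(z_i-z_o)/R$. Among the $N$ intervals of length $1/N$ partitioning $(3/2,5/2]$, one contains no computed $|w_i|$. It splits the nodes into an inner set $X_1$ and an outer set $X_2$, with $N/900\le|X_1|\le N/2$. Across the split, $|w_i-w_j|\ge1/(2N)$. Pairs within each set are treated recursively, to depth $O(\log M)$.

The nodes with computed $|w_j|\ge6$ form one block with $X_1$. The other $w_i$ lie in the square $[-8,8]^2$. Subdivide it dyadically until the side length is at most $1/(20N)$. Assign each remaining pair in $X_1\times X_2$ to the first level at which its two cells are at least four side lengths apart. This happens at the last level at the latest.

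The pairs assigned to two given cells form a block, with any of its nodes in $X_1$ as center. Indeed, $\sqrt2/4<1/2$, and the errors $O(u)$ in the $w_i$ are negligible compared with the side length.

A cell has $O(1)$ partners, because their parents are less than four parent side lengths apart. The split therefore contributes $O(N\log N)$ to the total size and costs $O(N^2\log N)$ operations. Summing over the recursion proves the lemma. ∎

**Lemma 3.2.** *Suppose the blocks are given and $g$ is known with relative errors $\lesssim Mu$.*

1. *The product $Bx$ can be computed in $O(ML)$ operations with entrywise error $\lesssim Mu\,|B||x|$.*
2. *An entry (9) of at least a quarter of the largest modulus in (9) can be found in $O(M\log^2M)$ operations.*

*Proof.* On a block,
$$\frac1{z_j-z_i}=\sum_{l\ge0}\frac{(z_i-z_o)^l}{(z_j-z_o)^{l+1}}.$$
The $l$th term has modulus at most $\frac32\,2^{-l}/|z_j-z_i|$. Truncation after $p=\lceil\log_2(1/u)\rceil$ terms thus gives a relative error of at most $3u$.

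Each term separates $i$ from $j$. The block and its transpose can therefore be applied in $O(p(|I|+|J|))$ operations. Sum in order of decreasing $l$. Then the $l$th term undergoes $O(M+l)$ roundings, including those from adding the blocks. Since $\sum_l(M+l)2^{-l}\lesssim M$, the first claim follows from (9).

For the second claim, note that $|z_j-z_i|/|z_j-z_o|\in[1/2,3/2]$ on a block. After replacing $|z_j-z_i|$ by $|z_j-z_o|$, one can maximize over $i$ and $j$ separately. This finds an entry within a factor $3$ of the largest on the block. Do this for both orientations of every block and compare the entries found. The factor $4$ absorbs rounding errors. ∎

### 3.2 Maintaining balanced sets

**Lemma 3.3.** *During any $T$ modifications starting without nodes, one can maintain balanced sets $S_1,\dots,S_m$, with $|S_k|=k$, and their vectors $g$ with relative errors $\lesssim Mu$. The total cost is $O(TM^2\log^3M)$.*

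*Proof.* The blocks are rebuilt after each modification. Fix $k$, write $S=S_k$, and put
$$\Phi_k=|\det Q_S|=(\det G)^{-1/2}\in(0,1].$$

*Exchanges.* By Cramer's rule, exchanging $i\in S$ for $j\notin S$ multiplies $\Phi_k$ by $|B_{j,i}|$. Each entry of $g$ changes by at most one multiplication and one division. We recompute $g$ after every $M$ exchanges. Its relative errors then stay $\lesssim Mu$, at an amortized cost of $O(M)$ per exchange.

To *balance* $S$, find an entry by Lemma 3.2, exchange if its computed modulus exceeds $3$, and repeat. Every such exchange at least doubles $\Phi_k$. At termination $S$ is balanced.

*Adding a node.* The new entry of $g$ costs $O(M)$ operations, and $B$ gains a row $b$. By (10), $\det G$ is multiplied by
$$1+bG^{-1}b^H=1+\|bQ_S\|^2=s_k^2.\tag{12}$$
This factor is at most $2M\mu^2$, where $\mu\ge1$ is the largest modulus in the enlarged $B$. Now balance. If no exchange occurs, then $\mu\le16$. Otherwise the first exchange multiplies $\Phi_k$ by at least $\mu/4$. So after at most one exchange, $\Phi_k$ has lost at most a factor $16\sqrt{2M}$.

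The new set $S_{m+1}$ contains all nodes. It has $\Phi_{m+1}=1$ and costs $O(M^2)$ operations to initialize.

*Removing a node.* Number it $j=m+1$ and discard $S_{m+1}$. If $j\notin S$, removal does not decrease $\Phi_k$, by (12).

If $j\in S$, first exchange it for the index $i\notin S$ with the largest computed $|B_{i,j}|$. By (11) and (7), applied to the problem with $m+1$ nodes, $\Phi_k$ is multiplied by at least
$$\frac{\|n\|}{2\sqrt M}\ge\frac{\rho_{k+1}}{2\sqrt M}=\frac1{2\sqrt M\,s_k}.$$
Removing row $j$ then multiplies $\Phi_k$ by $s_k$, by (12). The net loss is at most a factor $2\sqrt M$. In either case, finish by balancing.

*Cost.* The potential $\sum_k\log_2(1/\Phi_k)$ is nonnegative and starts at zero. Each modification, together with at most one exchange for each $k$, raises it by $O(M\log M)$. Every other exchange lowers it by at least $1$. Hence there are $O(TM\log M)$ exchanges and searches, each costing $O(M\log^2M)$. ∎

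## 4 Updating procedures

The procedure stores approximations to $Q,Q',H,K$, marked by hats. It also stores balanced sets for the original and the auxiliary problem. A modification has three stages:

1. Predict the values $r_k(\zeta)$ and $r_k'(\zeta)$ from the stored matrices.
2. Correct these values with the Lagrange bases.
3. Form the rotations (4) and apply (6) or its inverse.

**Theorem 4.1.** *There are absolute constants $c_0,C>0$ with the following property. Assume the arithmetic model of Section 2.3 and $M^{15}u\le c_0$, and fix poles $\xi_1,\dots,\xi_M$. Consider any sequence of modifications, starting without nodes, in which there are always at most $M$ nodes, distinct, different from the poles, and with nonzero weights. After each modification:*

1. *$\widehat Q,\widehat Q',\widehat H,\widehat K$ are within $CM^{9/2}u$ of the normalized solution in the Frobenius norm.*
2. *$\widehat H$ and $\widehat K$ are Hessenberg, and their subdiagonal entries have relative errors at most $CM^2u$. Their ratios reproduce finite poles with relative error at most $Cu$, and infinite poles exactly.*
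3. *At any $\zeta\in\mathbb C$ that is not a pole, all $r_k(\zeta)$ can be computed in $O(M^2L)$ operations, with errors at most $CM^2u\,\Lambda_k$, where*
$$\Lambda_k=\Big(\sum_{l\le k}|r_l(\zeta)|^2\Big)^{1/2}.$$

*The first $T$ modifications cost $O(TM^2L)$ operations.*

The lemmas below treat evaluation, updating and downdating. They are combined in Section 4.4.

### 4.1 Evaluating the rational functions

A basis with about half of its digits correct is enough to evaluate the functions to nearly full accuracy. Put $\delta=(u/M)^{1/2}$. By (8), $Mu\le\delta$ and $M^{3/2}\delta\le1$.

**Lemma 4.2.** *Suppose that the data of Lemma 3.3 are available and $\|\widehat Q-Q\|_2\lesssim\delta$. Let $\zeta$ be different from the poles. Then all $r_k(\zeta)$ and $\kappa_k$ can be computed in $O(M^2L)$ operations, with errors $\lesssim M^2u\,\Lambda_k$ and $\lesssim M^2u\,\kappa_k$, respectively.*

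*Proof.* Proceed in the order $k=1,\dots,m$, with $S=S_k$. Define the row vectors
$$a=(\varphi_k(\ell_i))_{i\in S},\qquad b=(\ell_i(\zeta))_{i\in S},\qquad f=(r_1(\zeta),\dots,r_k(\zeta)).$$
By (1), the entries of $a$ and $b$ are products and quotients of available quantities. Forming the common products once, we obtain them in $O(M)$ operations with relative errors $\lesssim Mu$. If $\zeta=z_i$ with $i\in S$, the only nonzero entry of $b$ is $1/v_i$.

Interpolation gives $aQ_S=\kappa_ke_k^\top$ and $bQ_S=f$. From (10),
$$\|a\|\lesssim M\kappa_k,\qquad\|b\|\lesssim M\Lambda_k,\tag{13}$$
and
$$x_*:=G^{-1}a^H=\kappa_kQ_Se_k,\qquad y_*:=G^{-1}b^H=Q_Sf^H.$$
In particular, $ax_*=\kappa_k^2$ and $bx_*=\kappa_kr_k(\zeta)$.

*Prediction.* Compute $\kappa_k^\circ=a\hat q_k[S]$ and $r_k^\circ=b\hat q_k[S]$. By (13), their errors, including rounding, are $\lesssim M\delta\kappa_k$ and $\lesssim M\delta\Lambda_k$. Since $\Lambda_l\le\Lambda_k$ for $l\le k$, the vector $f^\circ=(r_1^\circ,\dots,r_k^\circ)$ satisfies
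$$\|f^\circ-f\|\lesssim M^{3/2}\delta\Lambda_k.$$

Let $x$ and $y$ be the computed values of
$$\kappa_k^\circ\,\hat q_k[S]\qquad\text{and}\qquad\Big(\sum_{l\le k}\overline{r_l^\circ}\,\hat q_l\Big)[S].$$
The sum is accumulated in $O(M)$ operations for each $k$. Its rounding error $e$ satisfies $\|e\|\lesssim M^{3/2}u\Lambda_k$, and
$$B(y-y_*)=Q_k(f^\circ-f)^H+B(\widehat Q_S-Q_S)(f^\circ)^H+Be[S].$$
The same decomposition applies to $x$. Using $\|B\|_2\lesssim M$ and $Mu\le\delta$, we obtain
$$\|B(x-x_*)\|\lesssim M\delta\kappa_k,\qquad\|B(y-y_*)\|\lesssim M^{3/2}\delta\Lambda_k.\tag{14}$$
Since $\|Bx_*\|=\kappa_k$ and $\|By_*\|=\Lambda_k$, it also follows that
$$\|x\|\le\|Bx\|\lesssim\kappa_k,\qquad\|y\|\le\|By\|\lesssim\Lambda_k.\tag{15}$$

*Correction.* Evaluate the left sides of the identities
$$\begin{aligned}2\operatorname{Re}(ax)-\|Bx\|^2&=\kappa_k^2-\|B(x-x_*)\|^2,\\ bx+\overline{ay}-(By)^H(Bx)&=\kappa_kr_k(\zeta)-(y-y_*)^HG(x-x_*).\end{aligned}$$
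By (14), the last terms on the right are $\lesssim Mu\,\kappa_k^2$ and $\lesssim M^{3/2}u\,\kappa_k\Lambda_k$ in modulus.

Lemma 3.2 provides $Bx$ and $By$ in $O(ML)$ operations, with errors $\lesssim M^2u\|x\|$ and $\lesssim M^2u\|y\|$. By (13) and (15), the left sides are therefore computed with errors $\lesssim M^2u\,\kappa_k^2$ and $\lesssim M^2u\,\kappa_k\Lambda_k$. A square root and a division complete the computation. ∎

### 4.2 Updating the Hessenberg pencil IEP

**Lemma 4.3.** *Let $Mu\le\eta\le M^{-3/2}$. Suppose that all $t_k$ are known with errors $\lesssim\eta s_k$, or that all $\lambda_k$ are known with errors $\lesssim\eta\rho_k$. Then a stored matrix $X$ with $\|X\|_2\lesssim1$ can be multiplied on either side by $\Omega$ or $\Omega^H$ in $O(M^2)$ operations, with Frobenius error $\lesssim M^{3/2}\eta$.*

*Proof.* Since the $s_k$ increase, the vector $(s_{k-1},t_k)$ of length $s_k$ is computed with error $\lesssim\sqrt M\eta s_k$. Since the $\rho_k$ decrease, the vector $(\rho_{k+1},\lambda_k)$ of length $\rho_k$ is computed with error $\lesssim\sqrt M\eta\rho_k$.

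In either case, normalization gives $P_k$ with error $\lesssim\sqrt M\eta$. (Should the computed vector vanish, then $\sqrt M\eta\gtrsim1$ and any rotation meets this bound.) Formula (5) gives $\theta$ with error $\lesssim Mu$.

Each factor affects at most two rows or columns. It therefore introduces a Frobenius error $\lesssim\sqrt M\eta$ times the current spectral norm. That norm stays bounded, because $(1+O(\sqrt M\eta))^M\lesssim1$. The exact factors are unitary, so these errors add. ∎

Let $E$ denote the largest Frobenius error of the four stored matrices.

**Lemma 4.4.** *If $E\le M^{-3}u^{1/2}$, a node can be added so that $E$ increases by $\lesssim M^{7/2}u$. The cost is $O(M^2L)$, apart from maintaining the balanced sets.*

*Proof.* Apply Lemma 4.2 at the new node to both problems. Since $|\nu|\Lambda_k\le s_k$, the $t_k$ satisfy the hypothesis of Lemma 4.3 with $\eta=M^2u$, and so do the $t'_k$. Apply (6). The exact unitary factors preserve the norm of the old errors, and Lemma 4.3 bounds the new ones. ∎

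### 4.3 Downdating the Hessenberg pencil IEP

For downdating, Lemma 4.2 requires the smaller basis, which is not yet known. Formula (7) cannot be applied directly to the stored row, because $\rho_k$ may be far smaller than $u$. The Lagrange bases recover the small entries of that row.

**Lemma 4.5.** *If $E\le M^{-3}u^{1/2}$, any node can be removed so that $E$ increases by $\lesssim M^{7/2}u$. The cost is $O(M^2L)$, apart from maintaining the balanced sets.*

*Proof.* Number the node $j=m+1$ and use the notation of Lemma 2.2. The first two steps are carried out for both the original and the auxiliary problem.

*Step 1: a provisional basis.* For $k\ge2$, take the balanced set $S=S_{k-1}$ of the larger problem and form $n=e_j-Be_j[S]$. For $k=1$, take $n=e_j$. At most one column of $B$ is involved, so $n$ costs $O(M)$ operations and has entrywise relative errors $\lesssim Mu$.

Since $\tilde q_k\perp\widetilde{\mathcal K}_{k-1}$, we have $\lambda_k=n^H\tilde q_k$. Since $\operatorname{dist}(e_j,\widetilde{\mathcal K}_{k-1})=\rho_k$, inequality (11) gives $\|n\|\lesssim M\rho_k$. Evaluating $n^H\tilde q_k$ with the stored column thus gives $\lambda_k$ with error
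$$\lesssim M\rho_k(E+Mu)\lesssim M^{-2}u^{1/2}\rho_k.$$
Apply Lemma 4.3 with $\eta=M^{-2}u^{1/2}$ to the identity $\widetilde Q\Omega^H=Q\oplus1$. The leading block $Q^\circ$ of the computed product satisfies
$$\|Q^\circ-Q\|_F\lesssim E+M^{3/2}\eta\lesssim\delta.$$

*Step 2: accurate rotations.* Obtain balanced sets for the smaller problem from Lemma 3.3. Apply Lemma 4.2 with $Q^\circ$ at the removed node. This gives all $t_k$ with errors $\lesssim M^2u\,s_k$. Then discard $Q^\circ$.

*Step 3: the downdate.* Apply the inverse of (6), with these rotations, to the originally stored matrices. Delete the last rows and columns. By Lemma 4.3 with $\eta=M^2u$, the error increases by $\lesssim M^{7/2}u$. ∎

### 4.4 Solving an inverse eigenvalue problem

*Proof of Theorem 4.1.* After each modification, set the entries below the subdiagonals of $\widehat H$ and $\widehat K$ to zero. This does not increase $E$.

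Next compute $\kappa_k$ and $\kappa'_k$ by Lemma 4.2 and overwrite the subdiagonals using (3). Use the same computed quotient for both matrices. This gives the second claim. The exact entries have modulus at most $1$, so $E$ increases by $\lesssim M^{5/2}u$.

By Lemmas 4.4 and 4.5, a complete modification therefore increases $E$ by at most $C_1M^{7/2}u$, for an absolute constant $C_1$, as long as $E\le M^{-3}u^{1/2}$.

After every $M$ modifications, discard the stored quantities and insert the current nodes again from the empty state. This at most doubles the number of modifications. Every stored solution is then at most $2M$ modifications away from the empty state. If $4C_1^2c_0\le1$, then (8) gives
$$2C_1M^{9/2}u\le M^{-3}u^{1/2}.$$
By induction, the hypothesis on $E$ always holds and $E\le2C_1M^{9/2}u$. This is the first claim.

The third claim is Lemma 4.2. The cost follows from Lemmas 3.3, 4.2, 4.4 and 4.5, since $\log M\le\log(1/u)$. ∎

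**Corollary 4.6.** *In the model of Section 2.3, let $m\ge2$ and $0<\varepsilon<1$. For all data of Problem 2.1, the normalized solution can be computed to accuracy $\varepsilon$ in $O(m^3\log^2m\log(m/\varepsilon))$ operations, with mantissas of $O(\log(m/\varepsilon))$ bits.*

*Proof.* Perform $m$ updates with $M=m$ and $u$ of order $\min(m^{-15},\varepsilon m^{-9/2})$. ∎

Theorem 4.1 also controls the two quantities that deteriorate in the experiment of [17]. The relative error in the poles is $O(u)$. At a node $z_i$ we have $|v_i|\Lambda_k\le1$, so the computed values $v_ir_k(z_i)$ have errors $O(M^2u)$. Their Gram matrix is therefore within $O(M^3u)$ of the identity, however close the nodes are.

## 5 Conclusion

The loss of accuracy caused by close nodes is not inherent in the Hessenberg pencil IEP. It cannot be avoided when the rotations are computed from a rounded solution alone. With access to the differences of the data, both updating and downdating can be done with errors depending only on the size and the precision, at nearly quadratic amortized cost.

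The result is theoretical, and no experiments are reported. Condition (8) comes from worst case estimates and does not certify double precision at practical sizes. An implementation needs an extended exponent range for the products and must store $Q$ and $Q'$. The poles enter and leave in a fixed order, whereas [16] allows any pole to be removed. The tridiagonal pencil IEP of [17] is not treated.
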